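# The Quadratic Price of an Inexact Context Distribution in Stochastic Bayesian Optimization, and When Robustness Lowers It

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Bayesian optimization maximizes the mean of a black-box function over a random context. When the context distribution is unknown, Huang et al. (2024) replace it by a kernel density estimate (SBO-KDE) or by a total variation ball around that estimate (DRBO-KDE). Their regret bounds are linear in the estimation error and in the radius, and do not determine which algorithm is better. We prove that under the usual Gaussian process priors both quantities enter the Bayesian regret quadratically, and that the quadratic dependence is optimal. With $D_c$-dimensional contexts, the cost of density estimation falls from $T^{(2+D_c)/(4+D_c)}$ to $\tilde O(T^{D_c/(4+D_c)})$. For the squared exponential kernel, with $D_c\ge5$ or noise-free evaluations, we show that $T^{D_c/(4+D_c)}$ is the exact order for both algorithms and find the leading constant for SBO-KDE. In this regime, robustness can reduce the regret by a constant factor if and only if one inner product is negative. It is positive for a single narrow mode, and adding a rare second mode can make it negative.

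## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) to choose where to evaluate an expensive function. Often the outcome $f(x,c)$ of a decision $x$ also depends on a context $c$, such as demand or weather, which is revealed only afterwards. The goal is then to maximize $\mathbb E_{c\sim p}f(x,c)$, usually without knowing $p$.

Huang et al. (2024) proposed two algorithms for this problem, both built on kernel density estimation (KDE). SBO-KDE averages an upper confidence bound under the estimate. DRBO-KDE takes the worst average over a ball of radius $\delta_t$ around it. They bounded the Bayesian cumulative regret by
$$\tilde O\Big(\sqrt{T\gamma_T}+T^{\frac{2+D_c}{4+D_c}}+\sum\nolimits_t\delta_t\Big),$$
where $\gamma_T$ is the maximum information gain, and left a sharper analysis of DRBO-KDE open. This bound increases with the radius. Yet in their experiments DRBO-KDE overtakes SBO-KDE when a normal context distribution is replaced by a mixture.

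We ask what the two algorithms actually pay for using the wrong distribution, and whether robustness can recover part of that loss. We first show that a distribution error $\varepsilon$ costs order $\varepsilon^2$ per iteration, up to a logarithm, for ambiguity sets of any shape. We then expand the regret to second order. Smoothing and robustness each displace the decision rule along a direction in a Hilbert space, and the angle between these directions decides which algorithm wins.

## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X\subset\mathbb R^{D_x}$ and $\mathcal C\subset\mathbb R^{D_c}$ be convex and compact, with nonempty interiors, and let $f\sim\mathcal{GP}(0,k)$. At iteration $t$ the learner chooses $x_t$. It then observes $c_t\sim p_t$ and the value $f(x_t,c_t)$ plus $\mathcal N(0,\sigma^2)$ noise. The contexts, the noise variables and $f$ are independent, and the sequence $(p_t)$ is deterministic.

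Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation before iteration $t$, and put $\mathrm{ucb}_t=\mu_t+\sqrt{\beta_t}\sigma_t$. We take $\beta_t\ge1$ nondecreasing with $\beta_t=4(D_x+1)\log t+O(1)$, the rate used by Huang et al.

A distribution written in place of a context denotes integration, as in $f(x,q)=\int f(x,c)\,dq(c)$. Constants $C$ may change between occurrences but never depend on $t$ or $T$.

### 2.2 Stochastic Bayesian Optimization

The Bayesian cumulative regret is
$$\mathrm{BCR}(T)=\sum_{t=1}^T\mathbb E\,r_t,\qquad r_t=\max_xf(x,p_t)-f(x_t,p_t).$$
We study the rule
$$x_t\in\arg\max_{x\in\mathcal X}\ \inf_{q\in\mathcal Q_t}\mathrm{ucb}_t(x,q).\tag{1}$$
The nonempty set $\mathcal Q_t$ of distributions on $\mathcal C$ may depend on past contexts and on independent randomization. These generate a σ-field $\mathcal G_t$, which is independent of $f$. Adding the past function observations gives $\mathcal F_t$. Maximizers are chosen measurably.

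**Distributionally robust BO.** Kirschner et al. (2020) studied (1) for balls in maximum mean discrepancy (MMD). Their bound on a robust notion of regret is linear in the sum of the radii. For Wasserstein radii $\varepsilon_t$, Micheli et al. (2025) bound $\sum_tr_t$ by $\tilde O(\gamma_T\sqrt T+\sqrt{\gamma_T}\sum_t\varepsilon_t)$. They also obtain $\tilde O(\sqrt T)$ for i.i.d. contexts and the squared exponential (SE) kernel, by centering the ball at the empirical distribution. Both analyses concern a fixed function of bounded norm, whereas our improvement uses the prior. Ramazyan and Derkach (2026) treat ensemble surrogates.

**Second-order sensitivity.** Quadratic loss under perturbation is classical when the objective is assumed to have quadratic growth (Bonnans and Shapiro 2000). For concave objectives, Gotoh, Kim and Lim (2021) and Anderson and Philpott (2022) give sign conditions under which robustness improves on the sample average. The gain found by Gotoh et al. is of lower order than the loss, and Lam (2021) rules out a leading-order gain under regularity conditions. Here the objective is nonconcave, has maxima that may be nearly tied, and must be learned. The gain is of leading order because it cancels bias.

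### 2.3 Kernel Density Estimation

Whenever KDE is used, $p_t=p$. We take a Gaussian smoothing kernel with deterministic bandwidth $h_t>0$. Let $\tilde p_t$ be the law of $c_I+h_t\xi$, where $I$ is uniform on $\{1,\dots,t-1\}$ and $\xi$ is standard normal. Let $\hat p_t$ be its image under projection onto $\mathcal C$, with $\hat p_1$ arbitrary.

SBO-KDE is (1) with $\mathcal Q_t=\{\hat p_t\}$. DRBO-KDE is (1) with $\mathcal Q_t=\{q:\|q-\hat p_t\|_1\le\delta_t\}$, for deterministic radii $\delta_t$. Requiring also $q\ll\hat p_t$, as Huang et al. do, changes nothing because the estimate has full support.

Suppose the density of $p$, extended by zero, is $C^2$ on $\mathbb R^{D_c}$, and $h_t\asymp t^{-1/(4+D_c)}$. Then $\mathbb E\|\tilde p_t-p\|_2^2=O(t^{-4/(4+D_c)})$ (Wand and Jones 1995). Since $\|\hat p_t-p\|_1\le\|\tilde p_t-p\|_1=2\int_{\mathcal C}(p-\tilde p_t)_+$, Cauchy–Schwarz gives
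$$\mathbb E\|\hat p_t-p\|_1^2=O(t^{-4/(4+D_c)}).\tag{2}$$

## 3 Second-Order Regret Analysis

We first treat arbitrary ambiguity sets and then specialize to the two KDE algorithms.

### 3.1 General Ambiguity Sets

**Assumption 1.** The paths of $f$ are continuous and $k(z,z)\le1$. The Lipschitz constant $L$ of $f$ in $x$, uniform over $c$, satisfies $\mathbb P(L>\ell)\le a_0e^{-a_1\ell^2}$ for some $a_0,a_1>0$.

**Assumption 2.** For some $\kappa>0$ and all $t,x,x'$, we have $\operatorname{Var}\big(f(x,p_t)-f(x',p_t)\big)\ge\kappa^2|x-x'|^2$.

Assumption 1 holds for SE kernels and for Matérn kernels of smoothness above 2 (Srinivas et al. 2010). So does Assumption 2, for every sequence $(p_t)$. These kernels are mixtures $\int e^{-s|z-z'|^2}\pi(ds)$, so the variance is at least
$$2\int\big(1-e^{-s|x-x'|^2}\big)e^{-s\operatorname{diam}(\mathcal C)^2}\pi(ds),$$
which is strictly increasing and concave in $|x-x'|^2$.

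The following inequality takes the place of a quadratic growth assumption. It is related to the anti-concentration bounds for Gaussian maximizers in Block et al. (2022, 2024).

**Proposition 1.** Let $F$ be a continuous centered GP on $\mathcal X$ with maximizer $x^*$, and let $d(x,x')^2=\operatorname{Var}(F(x)-F(x'))$. Every random point $X$, however it depends on $F$, satisfies
$$\big(\mathbb E\,d(X,x^*)\big)^2\le2\pi\,\mathbb E[\max F]\;\mathbb E[F(x^*)-F(X)].$$

**Theorem 1.** Let $\sigma>0$ and $\varepsilon_t=\sup_{q\in\mathcal Q_t}\|q-p_t\|_1$. Under Assumptions 1 and 2, rule (1) satisfies
$$\mathrm{BCR}(T)\le C\Big(1+\sqrt{T\beta_T\gamma_T}+\beta_T\sum_{t=1}^T\mathbb E\,\varepsilon_t^2\Big).$$

The proof, in Appendix A.1, compares the distribution errors at $x_t$ and $x^*$. Their difference is of order $\varepsilon_t\sqrt{\beta_t}\,|x_t-x^*|$, and Proposition 1 bounds this distance by the square root of the regret.

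The quadratic law needs some nondegeneracy. Take $f=\xi_1x^j+\xi_2xc$ with $x\in[0,1]$, $j\ge3$ and independent normal coefficients. Replacing a centered $p$ by a distribution of mean $\varepsilon$ then loses order $\varepsilon^{j/(j-1)}$ with probability bounded away from zero.

For product kernels we can use the weaker MMD distance and obtain explicit constants. Let $k=k_Xk_C$, where both factors have unit diagonal and continuous sample paths. Let $H$ be the reproducing kernel Hilbert space of $k_C$ and put $\phi(c)=k_C(\cdot,c)$. The MMD between $q$ and $p$ is $\|\phi(q)-\phi(p)\|$.

Expand $f(x,c)=\sum_iZ_i(x)u_i(c)$, where $(u_i)$ is an orthonormal basis of $H$ and the $Z_i$ are independent copies of $Z\sim\mathcal{GP}(0,k_X)$. Define
$$f_u=\sum\nolimits_i\langle u,u_i\rangle Z_i,\qquad M=\max Z,\qquad w=\mathbb EM.$$
Then $f_{\phi(q)}=f(\cdot,q)$, the process $f_u$ has the law of $\|u\|Z$, and orthogonal vectors give independent processes.

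For any random decision $X$, the map $u\mapsto\mathbb Ef_u(X)$ is linear and at most $w\|u\|$. It therefore equals $\langle m,u\rangle$ for some $m\in H$ with $\|m\|\le w$. The expected regret of $X$ under $q$ is
$$R_q(X):=\mathbb E\big[\max_xf(x,q)-f(X,q)\big]=w\|\phi(q)\|-\langle m,\phi(q)\rangle.\tag{3}$$

**Proposition 2.** Suppose $\phi(p)\ne0$ and $\|\phi(q)-\phi(p)\|\le\eta$ for all $q\in\mathcal Q$. Put $V=\inf_{q\in\mathcal Q}f(\cdot,q)$. Every random decision $X$ satisfies
$$R_p(X)\le4\,\mathbb E[\max V-V(X)]+\frac{8w\eta^2}{\|\phi(p)\|}.$$

Below, the SE kernel means $k=\exp(-|x-x'|^2/2-|c-c'|^2/2)$, with $H$ taken over all of $\mathbb R^{D_c}$.

**Theorem 2.** Let $k$ be the SE kernel and $\sigma\ge0$.

(i) Suppose every $p_t$ dominates a fixed positive multiple of Lebesgue measure on a fixed cube. With $\eta_t=\sup_{q\in\mathcal Q_t}\|\phi(q)-\phi(p_t)\|$, rule (1) satisfies
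$$\mathrm{BCR}(T)\le T^{o(1)}(1+\sigma\sqrt T)+8w\sum_{t=1}^T\frac{\mathbb E\,\eta_t^2}{\|\phi(p_t)\|}.$$

(ii) There is $\bar\eta>0$ with the following property. For any algorithm and any numbers $\eta_t\in[0,\bar\eta]$, some sequence $(p_t)$ as in (i), with $p_t$ within MMD $\eta_t$ of the uniform distribution, gives $\mathrm{BCR}(T)\ge C^{-1}\sum_t\eta_t^2$.

Proposition 2 follows from Gordon's min-max inequality. For Theorem 2 we show that $x_t$ nearly maximizes the robust objective, whatever the set $\mathcal Q_t$. Appendix A.2 contains both proofs.

### 3.2 SBO-KDE

Theorem 1 and (2) immediately give the following bound for both algorithms, with $\delta_t=0$ for SBO-KDE.

**Corollary 1.** Under the conditions of Theorem 1 and (2),
$$\mathrm{BCR}(T)=\tilde O\Big(\sqrt{T\gamma_T}+T^{\frac{D_c}{4+D_c}}+\sum\nolimits_t\delta_t^2\Big).$$

For $D_c\le4$ and $\delta_t=O(t^{-1/4})$, this is the usual UCB bound for a known distribution. In higher dimensions the middle term is a real cost.

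**Assumption 3.** The kernel is SE, and $p$ has a continuous density whose support $S$ lies in the interior of $\mathcal C$.

Put $n=\|\phi(p)\|$ and $e=\phi(p)/n$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. Writing $\Delta$ for the Laplacian, define the *smoothing direction*
$$b=\tfrac12\,\Pi\,\Delta\phi(p).$$

**Theorem 3.** Let Assumption 3 hold and $h_t=h_0t^{-1/(4+D_c)}$. Suppose $D_c\ge5$ or $\sigma=0$. Then $b\ne0$, and SBO-KDE satisfies
$$\mathrm{BCR}(T)\sim\frac{w\,h_0^4\|b\|^2}{2n}\cdot\frac{4+D_c}{D_c}\;T^{\frac{D_c}{4+D_c}}.$$

This is the case $\delta_t=0$ of Theorem 4. With noisy evaluations and $D_c\ge5$, the bandwidth that is optimal for density estimation is thus polynomially suboptimal for regret. Any $h_t=O(t^{-1/8})$ gives $\mathrm{BCR}(T)\le T^{1/2+o(1)}$, by Theorem 2 and (8) below.

### 3.3 DRBO-KDE

To first order, a total variation adversary moves mass from the best context in $S$ to the worst context in $\mathcal C$. We need a suitable average of this move.

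For $g\sim\mathcal{GP}(0,k_C)$ and $a\in\mathbb R$, let
$$G_a=g+\big(a-g(p)/n\big)e.$$
This has the law of $f(x,\cdot)$ conditioned on $f(x,p)=na$. Let $c_a^-$ minimize $G_a$ over $\mathcal C$, and let $c_a^+$ maximize it over $S$.

Lemma 3 in the appendix shows that there is a probability measure $\Lambda$, depending only on $\mathcal X$, such that
$$\mathbb E[M\psi(M)-\psi'(M)]=w\int\psi\,d\Lambda\tag{4}$$
for all bounded $C^1$ functions $\psi$ with bounded derivative. Let $\pi^\pm$ be the law of $c_a^\pm$ when $a\sim\Lambda$ is independent of $g$. The *robustness direction* is
$$v=\tfrac12\,\Pi\big(\phi(\pi^-)-\phi(\pi^+)\big).$$

**Theorem 4.** Let Assumption 3 hold and $h_t,\delta_t\to0$. Put $\Sigma_T=\sum_{t\le T}(h_t^4+\delta_t^2)$. Suppose $\Sigma_T\ge T^\alpha(1+\sigma\sqrt T)$ for some $\alpha>0$ and all large $T$. Then DRBO-KDE satisfies
$$-o(\Sigma_T)\ \le\ \mathrm{BCR}(T)-\frac w{2n}\sum_{t=1}^T\|h_t^2b+\delta_tv\|^2\ \le\ \frac{4w}n\sum_{t=1}^T\delta_t^2+o(\Sigma_T).$$
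The vectors $b$ and $v$ are linearly independent. In particular, $\mathrm{BCR}(T)=\Theta(\Sigma_T)$.

The main step, in Appendix A.4, identifies the cross term exactly. Rotations of $H$ preserve the prior, so they cannot appreciably raise the expected robust value of a nearly optimal decision. Applying this to small rotations in both directions determines the vector $m$ in (3) to first order.

**Corollary 2.** Under the conditions of Theorem 3, let $\Gamma_T$ be the ratio of the BCR of DRBO-KDE to that of SBO-KDE, and put
$$\chi=\langle b,v\rangle=\tfrac12\big(b(\pi^-)-b(\pi^+)\big).$$

(i) If $\chi\ge0$, then $\liminf\Gamma_T\ge1$ for every sequence $\delta_t\to0$. The inequality is strict when $\delta_t\asymp h_t^2$, the order chosen by Huang et al.

(ii) If $\chi<0$ and $\delta_t=\lambda h_t^2$ with $0<\lambda\le|\chi|/5$, then $\limsup\Gamma_T<1$.

*Proof.* Apply Theorem 4. For (i), use $\|h_t^2b+\delta_tv\|^2\ge h_t^4\|b\|^2+\delta_t^2\|v\|^2$. For (ii), $\|v\|^2\le1/2$ gives $2\lambda\chi+\lambda^2\|v\|^2+8\lambda^2<0$. ∎

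## 4 Examples

Both cases of Corollary 2 occur in every dimension.

**Proposition 3.** Consider densities satisfying Assumption 3.

(i) Fix $\mathcal C$ and an interior point. Every density supported in a sufficiently small ball around that point has $\chi>0$.

(ii) Fix $c_\circ\ne0$, and let $\mathcal C=[-R,R]^{D_c}$ with $R$ sufficiently large. For sufficiently small $\tau>0$, every density with mass $1-\tau$ in the ball $B(0,\tau)$ and mass $\tau$ in $B(c_\circ,\tau)$ has $\chi<0$.

The proof is in Appendix A.5. Smoothing shifts weight from the main mode to its surroundings. With one mode, the adversary shifts weight the same way and adds to the bias. With a rare second mode, it sometimes removes weight from the surroundings and cancels part of the bias. This agrees qualitatively with the reversal reported by Huang et al., although our asymptotic result does not cover their particular test functions.

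## 5 Conclusion

Under the usual GP priors, the price of an inexact context distribution is quadratic in its error. For the SE kernel, this yields the exact regret order of SBO-KDE and DRBO-KDE whenever that price polynomially exceeds the cost of learning $f$, together with a criterion for robustness to help. The coefficient of $\sum_t\delta_t^2$ is only bounded above and below, so the best radius is not determined. The sharp results also assume a correctly specified prior and exact maximization of (1).

## A Detailed Proofs

### A.1 Proof of the Bound for General Kernels

**Proof of Proposition 1.** Let $F'$ be a copy of $F$ independent of $(F,X)$, and put $\xi=F'(X)-F'(x^*)$. For $s>0$,
$$\max(F+sF')-(F+sF')(x^*)\ \ge\ \big(s\xi-F(x^*)+F(X)\big)\mathbf 1\{\xi>0\}.$$
The left side has mean $(\sqrt{1+s^2}-1)\,\mathbb E\max F$. Given $(F,X)$, the variable $\xi$ is centered normal with standard deviation $d(X,x^*)$. Hence
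$$\frac{s^2}2\,\mathbb E\max F\ \ge\ \frac s{\sqrt{2\pi}}\,\mathbb E\,d(X,x^*)-\frac12\,\mathbb E[F(x^*)-F(X)].$$
Optimizing over $s$ proves the claim. ∎

The difference $|\sigma_t(x,c)-\sigma_t(x',c)|$ is at most the posterior standard deviation of $f(x,c)-f(x',c)$, which is at most the prior one. Thus $\mathrm{ucb}_t$ is Lipschitz in $x$ with constant
$$L_t=\mathbb E[L\mid\mathcal F_t]+\sqrt{\beta_t\,\mathbb EL^2}.$$
Truncating $L$ at a large multiple of $\sqrt{\beta_t}$ gives $L_t\le C\sqrt{\beta_t}+L_t'$, where $L_t'\ge0$ and $\mathbb EL'_t\le Ct^{-2}$.

The next lemma is the usual discretization argument.

**Lemma 1.** For a nonempty $\mathcal G_t$-measurable set $\mathcal Q$, put $V=\inf_{q\in\mathcal Q}f(\cdot,q)$ and $U=\inf_{q\in\mathcal Q}\mathrm{ucb}_t(\cdot,q)$. Under Assumption 1, $\mathbb E\sup_x(V-U)_+\le C\sqrt{\beta_t}\,t^{-2}$.

*Proof.* Fix $x$ and condition on $\mathcal F_t$. For every $q\in\mathcal Q$,
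$$(V-U)_+(x)\le\int(f-\mathrm{ucb}_t)_+(x,c)\,dq(c)+\mathrm{ucb}_t(x,q)-U(x).$$
The integral has conditional mean at most $e^{-\beta_t/2}$. Taking the infimum over $q$ gives $\mathbb E(V-U)_+(x)\le Ct^{-2D_x-2}$. Now sum over a $t^{-2}$-net with $O(t^{2D_x})$ points, and use that $V-U$ is $(L+L_t)$-Lipschitz. ∎

**Proof of Theorem 1.** Let $F=f(\cdot,p_t)$, with maximizer $x^*$, and let $U=\mathrm{ucb}_t(\cdot,p_t)$. The acquisition function is $U+\inf_{q\in\mathcal Q_t}\mathrm{ucb}_t(\cdot,q-p_t)$. Its second term is $\varepsilon_tL_t$-Lipschitz, so $U(x^*)-U(x_t)\le\varepsilon_tL_t|x_t-x^*|$. Therefore
$$r_t\le\sup(F-U)_++(U-F)(x_t)+\varepsilon_tL_t|x_t-x^*|.$$

Lemma 1 bounds the first term. The second has mean $\sqrt{\beta_t}\,\mathbb E\sigma_t(x_t,c_t)$. For the third, apply Proposition 1 conditionally on $\mathcal G_t$, which fixes $\varepsilon_t$ and leaves the law of $f$ unchanged. Assumption 2 and Cauchy–Schwarz give
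$$\mathbb E\big[\varepsilon_t|x_t-x^*|\big]\le C\sqrt{\mathbb E\varepsilon_t^2\;\mathbb Er_t}.$$
Since $\varepsilon_t\le2$, the contribution of $L_t'$ is $O(t^{-2})$. The arithmetic-geometric mean inequality now yields
$$\mathbb Er_t\le C\sqrt{\beta_t}\,t^{-2}+\sqrt{\beta_t}\,\mathbb E\sigma_t(x_t,c_t)+C\beta_t\,\mathbb E\varepsilon_t^2+\tfrac12\mathbb Er_t.$$
Rearrange and sum, using $\sum_{t\le T}\sigma_t^2(x_t,c_t)\le2\gamma_T/\log(1+\sigma^{-2})$ (Srinivas et al. 2010, Lemmas 5.3 and 5.4). ∎

### A.2 Proof of the Bounds for Product Kernels

We use the following consequence of Theorem 1.1 of Gordon (1985). Let $(A_{ij})$ and $(B_{ij})$ be finite centered Gaussian arrays. Suppose $\mathbb EA_{ij}A_{i'j'}\ge\mathbb EB_{ij}B_{i'j'}$ for all indices, with equality whenever $i=i'$. Then, for any constants $\lambda_{ij}$,
$$\mathbb E\max_i\min_j(A_{ij}+\lambda_{ij})\le\mathbb E\max_i\min_j(B_{ij}+\lambda_{ij}).\tag{5}$$
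This extends to the continuous processes below by dominated convergence. Exhaust a countable weakly dense subset of $\mathcal Q$ first, and then a countable dense subset of $\mathcal X$.

**Proof of Proposition 2.** Put $n=\|\phi(p)\|$, $e=\phi(p)/n$ and $Z=f_e$, with maximizer $x^*$ and maximum $M$. If $\eta>n/2$, the claim follows from $R_p(X)\le2wn$.

Otherwise write $\phi(q)=a_qe+u_q$, where $u_q\perp e$. Then $a_q\ge n/2$ and $\|u_q\|\le\eta$. Take $\xi\sim\mathcal N(0,1)$, a copy $Z'$ of $Z$, and $g\sim\mathcal{GP}(0,k_C)$, independent of each other and of $f$. Define $g_u$ as we defined $f_u$, and set
$$A_{xq}=f_{u_q}(x)+\eta\xi,\qquad B_{xq}=\eta Z'(x)+g_{u_q}.$$
Both arrays are independent of $Z$. The covariance of $A$ exceeds that of $B$ by
$$\big(1-k_X(x,x')\big)\big(\eta^2-\langle u_q,u_{q'}\rangle\big),$$
which is nonnegative and vanishes at $x=x'$. Applying (5) conditionally on $Z$ gives
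$$\mathbb E\big[V(X)-\tfrac n4Z(X)\big]\le\mathbb E\max_x\inf_q\big[(a_q-\tfrac n4)Z(x)+\eta Z'(x)+g_{u_q}\big].$$

Since $(a_q-n/2)Z(x)\le(a_q-n/2)M$, the right side is at most
$$\mathbb E\max\big(\tfrac n4Z+\eta Z'\big)+\mathbb E\inf_q\big(a_qM+g_{u_q}\big)-\tfrac{nw}2.$$
The first term equals $w\sqrt{n^2/16+\eta^2}\le nw/4+2w\eta^2/n$. The second equals $\mathbb EV(x^*)$ and so is at most $\mathbb E\max V$. Consequently
$$\tfrac n4\big(w-\mathbb EZ(X)\big)\le\mathbb E[\max V-V(X)]+2w\eta^2/n.$$
The left side is $R_p(X)/4$. ∎

To apply the proposition to rule (1), define
$$V_t=\inf_{q\in\mathcal Q_t}f(\cdot,q),\qquad\rho_t=\mathbb E[\max V_t-V_t(x_t)\mid\mathcal G_t].$$

**Lemma 2.** Under the conditions of Theorem 2(i), $\sum_{t\le T}\mathbb E\rho_t\le T^{o(1)}(1+\sigma\sqrt T)$.

*Proof.* Put $E_t=(f-\mu_t)(x_t,\cdot)$. By Lemma 1 and the choice of $x_t$,
$$\mathbb E\rho_t\le C\sqrt{\beta_t}\,t^{-2}+\mathbb E\|E_t\|_\infty+\sqrt{\beta_t}\,\mathbb E\sup_c\sigma_t(x_t,c).$$
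Also $\sigma_t(x_t,c)=\sqrt{\pi/2}\;\mathbb E[|E_t(c)|\mid\mathcal F_t]$. It therefore suffices to bound $\sum_t\mathbb E\|E_t\|_\infty$.

The functions $e^{-|c|^2/2}c^\nu/\sqrt{\nu!}$, over multi-indices $\nu$, form an orthonormal basis of $H$. Given $\mathcal F_t$, the coefficients of $E_t$ in this basis are centered normal with variance at most 1. Let $N=\lceil5\log T/\log\log T\rceil$, and write $E_t=e^{-|c|^2/2}P+J$, where $P$ collects the degrees up to $N$. For large $T$,
$$\mathbb E\|J\|_\infty\le\sum_{j>N}C^j/\sqrt{j!}\le T^{-2}.$$

Let $S_0$ be the cube in the hypothesis. Its tensor Legendre polynomials of degree at most $N$ are bounded by 1 on $S_0$ and by $C^N$ on $\mathcal C$. Expanding $P$ in them gives $\|P\|_\infty\le C^N\int_{S_0}|P|$. Hence $\|E_t\|_\infty\le C^N\big(\int|E_t|\,dp_t+\|J\|_\infty\big)$. Since $C^N=T^{o(1)}$,
$$\mathbb E\|E_t\|_\infty\le T^{o(1)}\big(\mathbb E\sigma_t(x_t,c_t)+T^{-2}\big).\tag{6}$$

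To cover $\sigma=0$ we add artificial noise, as in Iwazaki (2025). Put $\varsigma=\max(\sigma,1/T)$, and let $d_t\in[\sigma_t(x_t,c_t),1]$ be the posterior standard deviation at $(x_t,c_t)$ computed with noise level $\varsigma$. Put $\ell_t=\log(1+d_t^2/\varsigma^2)$. Considering $d_t\le\varsigma$ and $d_t>\varsigma$ separately gives $d_t\le\varsigma\sqrt{2\ell_t}+2\ell_t$.

We have $\sum_t\ell_t=\log\det(I+\varsigma^{-2}K)$, where $K$ is the kernel matrix of the evaluated points. The same expansion, in all $D=D_x+D_c$ variables, splits $K$ into two positive semidefinite matrices. One has rank at most $(N+1)^D$, and the other has trace at most $T^{-2}$. Thus
$$\sum\nolimits_t\ell_t\le(N+1)^D\log(1+T^3)+1=T^{o(1)}.$$
Cauchy–Schwarz gives $\sum_td_t\le T^{o(1)}(1+\sigma\sqrt T)$, and (6) finishes the proof. ∎

**Proof of Theorem 2.** For (i), apply Proposition 2 conditionally on $\mathcal G_t$ and sum using Lemma 2.

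For (ii), let $p$ be uniform. Choose a nonzero signed measure $\nu$ of total mass zero with $|\nu|\le p/2$. Put $\bar\eta=\|\phi(\nu)\|$ and $p_t=p\pm(\eta_t/\bar\eta)\nu$, with independent fair signs. The current sign is independent of $(f,x_t)$, so $\mathbb Ef(x_t,p_t)=\mathbb Ef(x_t,p)\le wn$.

Every $u$ with $\|u\|\le1$ satisfies $\|u\|\ge\langle u,e\rangle+\|\Pi u\|^2/2$. Hence
$$\mathbb Er_t\ge w\,\mathbb E\|\phi(p_t)\|-wn\ge\frac{w\|\Pi\phi(\nu)\|^2}{2\bar\eta^2}\,\eta_t^2.$$
The coefficient is positive, because Gaussian convolution is injective and $\nu$ is not a multiple of $p$. Some deterministic sign sequence has at least the average regret. ∎

### A.3 The Smoothing and Robustness Directions

Throughout the rest of the appendix, $k$ is the SE kernel. The next lemma is a form of Ylvisaker's (1968) observation that the density of $M$, divided by the normal density, is nondecreasing. We include a short proof.

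**Lemma 3.** There is a probability measure $\Lambda$ satisfying (4).

*Proof.* Let $\psi\ge0$ be smooth with compact support, and let $\Psi$ be a primitive. For an independent copy $Z'$ of $Z$, the variable $\max(Z\cos\theta+Z'\sin\theta)$ has the law of $M$. It is at least $M\cos\theta+\xi\sin\theta$, where $\xi$, the value of $Z'$ at the maximizer of $Z$, is standard normal and independent of $M$. Therefore
$$0\le\mathbb E\Psi(M)-\mathbb E\Psi(M\cos\theta+\xi\sin\theta)=\tfrac{\theta^2}2\,\mathbb E[M\psi(M)-\psi'(M)]+O(|\theta|^3).$$
The left side of (4) is thus a positive distribution, and hence a measure. Cutoffs tending to 1 show that its mass is $w>0$. Cutoffs and mollification extend the identity to the stated class of $\psi$. ∎

A continuous GP on a compact set, all of whose increments have nonzero variance, has an almost surely unique maximizer (Kim and Pollard 1990, Lemma 2.6). For $c\ne c'$, the increment of $G_a$ has variance $\|\Pi(\phi(c)-\phi(c'))\|^2>0$, again by injectivity. So $c_a^\pm$ are almost surely unique.

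For $G\in C(\mathcal C)$, define
$$\Phi(G)=\tfrac12\big(\min\nolimits_{\mathcal C}G-\max\nolimits_SG\big).$$
This is the worst-case sensitivity for total variation (compare Tay et al. 2022). When the two extremizers $c^-$ and $c^+$ are unique, $\Phi$ has the two-sided directional derivative $\Phi'(G)[Y]=\frac12(Y(c^-)-Y(c^+))$.

From now on $x^*$ is the maximizer of $f_e$ and $M=f_e(x^*)$.

**Lemma 4.** For every unit vector $u\perp e$,
$$\mathbb E\,\Phi'\big(f(x^*,\cdot)\big)\big[Mu-f_u(x^*)e\big]=w\langle v,u\rangle.\tag{7}$$

*Proof.* Let $\psi(a)=\mathbb E\,\Phi'(G_a)[u]$, which is bounded. The process $G_a$ is $g_uu$ plus a process independent of $g_u$. Gaussian integration by parts gives $\psi(a)=\mathbb E[g_u\Phi(G_a)]$. Hence $\psi'(a)=\mathbb E\big[g_u\Phi'(G_a)[e]\big]$, which is bounded and, by uniqueness of the extremizers, continuous.

Given $f_e$, the pair $(f(x^*,\cdot),f_u(x^*))$ has the law of $(G_a,g_u)$ with $a=M$. The left side of (7) is therefore $\mathbb E[M\psi(M)-\psi'(M)]$. By (4), this equals $\frac w2(u(\pi^-)-u(\pi^+))=w\langle v,u\rangle$. ∎

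**Lemma 5.** Under Assumption 3, $b$ and $v$ are linearly independent.

*Proof.* The space $H$ is dense in $C(\mathcal C)$. Approximate a continuous function that vanishes on $S$ and is negative somewhere else, and project the approximation onto $e^\perp$. The projection changes it little, since its integral under $p$ is small. This gives a unit vector $u\perp e$ with $\min_{\mathcal C}u<\min_Su$. When $g_u$ is large compared with the independent remainder of $G_a$, the point $c_a^-$ lies outside $S$. Thus $\pi^-(\mathcal C\setminus S)>0$.

Suppose $\alpha_1b+\alpha_2v=0$. Gaussian convolution is injective on compactly supported distributions, so for some $\alpha_3$,
$$\alpha_1\Delta p+\alpha_2(\pi^--\pi^+)+\alpha_3p=0.$$
Restricting to the complement of $S$ gives $\alpha_2=0$. The Fourier transform of $p$ is nonzero near the origin, so $\alpha_3-\alpha_1|\omega|^2$ vanishes there. Hence $\alpha_1=0$. ∎

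### A.4 Proof of the Regret Expansion

We prove Theorem 4, which contains Theorem 3. The map $c\mapsto\phi(c)\in H$ has bounded derivatives of every order, so
$$\mathbb E\,\phi(\tilde p_t)=\phi(p)+\tfrac12h_t^2\Delta\phi(p)+O(h_t^4).$$
The variance of $\phi(\tilde p_t)$ is at most $1/(t-1)$. Since $S$ lies in the interior of $\mathcal C$, projection moves mass only $O(h_t^4)$. Thus
$$\mathbb E\big\|\phi(\hat p_t)-\phi(p)-\tfrac12h_t^2\Delta\phi(p)\big\|^2=O(t^{-1}+h_t^8).\tag{8}$$

Let $\zeta_t$ be the squared norm in (8) plus $\rho_t$. It is a function of the past contexts. By (8), Lemma 2 and the hypothesis on $\Sigma_T$,
$$\sum\nolimits_{t\le T}\mathbb E\zeta_t=o(\Sigma_T).\tag{9}$$
Put $s_t=h_t^2+\delta_t$, and define the interval
$$I_t=\frac w{2n}\|h_t^2b+\delta_tv\|^2+\Big[0,\frac{4w\delta_t^2}n\Big].$$

**Lemma 6.** Take any sequence of iterations $t\to\infty$. For each, fix a realization of the past contexts in $S$, and suppose $\zeta_t=o(s_t^2)$. Then $\mathbb E[r_t\mid\mathcal G_t]$ is within $o(s_t^2)$ of $I_t$.

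*Proof.* All expectations are conditional on the fixed contexts. The law of $f$ is unchanged, so we may use the same $f$ along the sequence. We drop the index $t$ from $h,\delta,s,\rho$ and $\hat p$.

*Step 1: decomposition.* Put $\hat n=\|\phi(\hat p)\|$ and $\hat e=\phi(\hat p)/\hat n$. Then $\hat n\to n$ and $\hat e-e=h^2b/n+o(s)$. Let $m$ be the vector in (3) for $X=x_t$, and put $y=m-w\hat e$ and $\hat R=R_{\hat p}(x_t)$.

Since $0\le k_C\le1$, every $q\in\mathcal Q_t$ is within MMD $\delta/\sqrt2$ of $\hat p$. Using $\|m\|\le w$ for the first inequality and Proposition 2 for the second,
$$\frac{\hat n}{2w}\|y\|^2\le\hat R\le\frac{4w\delta^2}n+o(s^2).\tag{10}$$
In particular, $\|y\|=O(\delta)+o(s)$. By (3),
$$\begin{aligned}R_p(x_t)&=\frac n{\hat n}\hat R+\frac{nw}2\|\hat e-e\|^2+n\langle y,\hat e-e\rangle\\&=\hat R+\frac{wh^4}{2n}\|b\|^2+h^2\langle y,b\rangle+o(s^2).\end{aligned}\tag{11}$$

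We claim that for every fixed unit vector $u\perp e$,
$$\langle y,u\rangle=\frac{w\delta}n\langle v,u\rangle+o(s).\tag{12}$$
With $u=b/\|b\|$, this evaluates the cross term in (11). With $u=v/\|v\|$, it combines with (10) to give $\hat R\ge\frac w{2n}\delta^2\|v\|^2-o(s^2)$. These two facts and the upper bound in (10) imply the lemma.

It suffices to prove (12) along subsequences on which $\delta/s$ converges. If the limit is zero, (12) follows from (10). So assume $\delta\asymp s$.

*Step 2: the adversary.* Define
$$\Phi_t(G)=\delta^{-1}\Big(\inf_{q\in\mathcal Q_t}G(q)-G(\hat p)\Big).$$
Each $\Phi_t$ is concave and 1-Lipschitz on $C(\mathcal C)$. We show that $\Phi_t\to\Phi$ pointwise.

Any $q\in\mathcal Q_t$ is obtained from $\hat p$ by moving mass at most $\delta/2$. Outside any fixed neighborhood of $S$, the mass of $\hat p$ is $O(h^4)=o(\delta)$. This gives $\liminf\Phi_t(G)\ge\Phi(G)$.

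Conversely, $\hat p\to p$ weakly, because $H$ is dense in $C(\mathcal C)$. Any neighborhood of a maximizer of $G$ over $S$ therefore eventually has mass at least $\delta/2$. Moving that mass close to a minimizer gives $\limsup\Phi_t(G)\le\Phi(G)$.

Now suppose $G_t\to G$ and $Y_t\to Y$ uniformly, $\theta_t\to0$, and $G$ has unique extremizers. Then
$$\frac{\Phi_t(G_t+\theta_tY_t)-\Phi_t(G_t)}{\theta_t}\to\Phi'(G)[Y].\tag{13}$$
Indeed, by concavity the quotient eventually lies between the quotients with fixed steps $\tau$ and $-\tau$. Let $t\to\infty$ and then $\tau\to0$.

*Step 3: rotation.* Let $\hat u$ be the normalized projection of $u$ onto $\hat e^\perp$, so that $\hat u\to u$. Define
$$\begin{aligned}f^\theta(x,\cdot)=f(x,\cdot)&+\big[(\cos\theta-1)f_{\hat e}(x)+\sin\theta\,f_{\hat u}(x)\big]\hat e\\&+\big[(\cos\theta-1)f_{\hat u}(x)-\sin\theta\,f_{\hat e}(x)\big]\hat u.\end{aligned}$$
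This rotates two independent, identically distributed Gaussian components of $f$. Hence $f^\theta$ has the law of $f$, and its robust objective $V^\theta_t$ satisfies
$$\mathbb EV_t^\theta(x_t)\le\mathbb E\max V_t=\mathbb EV_t(x_t)+\rho.$$
Written out, this says
$$\hat n\big[(\cos\theta-1)\langle m,\hat e\rangle+\sin\theta\,\langle m,\hat u\rangle\big]+\delta\,\mathbb E\big[\Phi_t(f^\theta(x_t,\cdot))-\Phi_t(f(x_t,\cdot))\big]\le\rho.\tag{14}$$

Take $\theta=\pm(\sqrt\rho+s^2)$, so that $\theta=o(s)$ and $\rho/|\theta|=o(s)$. By (10) and (11), $R_p(x_t)\to0$. Proposition 1 then gives $x_t\to x^*$ in probability. Consequently, in probability and in the uniform norm,
$$f(x_t,\cdot)\to f(x^*,\cdot),\qquad\frac{(f^\theta-f)(x_t,\cdot)}\theta\to f_u(x^*)e-Mu.$$
The norm of the last quotient is at most $2(\|f_{\hat e}\|_\infty+\|f_{\hat u}\|_\infty)$, which is bounded in $L^2$.

By (13), uniform integrability and (7), the expectation in (14) is $\theta(-w\langle v,u\rangle+o(1))$. Thus, for both signs of $\theta$,
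$$\theta\big(\hat n\langle m,\hat u\rangle-w\delta\langle v,u\rangle+o(s)\big)\le\rho.$$
It follows that $\hat n\langle m,\hat u\rangle=w\delta\langle v,u\rangle+o(s)$. Finally, $\langle m,\hat u\rangle=\langle y,\hat u\rangle=\langle y,u\rangle+o(s)$, which proves (12). ∎

**Proof of Theorem 4.** Fix $\tau>0$. There are $t_0$ and $\tau'\in(0,1)$ such that $\mathbb E[r_t\mid\mathcal G_t]$ is within $\tau s_t^2$ of $I_t$ whenever $t\ge t_0$ and $\zeta_t\le\tau's_t^2$. Otherwise a sequence of counterexamples would contradict Lemma 6.

Suppose instead that $\zeta_t>\tau's_t^2$. The endpoints of $I_t$ are $O(s_t^2)$, and Proposition 2 gives $\mathbb E[r_t\mid\mathcal G_t]\le C(s_t^2+\zeta_t)$. The distance to $I_t$ is then at most $C\zeta_t/\tau'$.

Take expectations and sum. By (9), the distance from $\mathrm{BCR}(T)$ to the interval $\sum_{t\le T}I_t$ is at most $O(t_0)+2\tau\Sigma_T+o(\Sigma_T)$. Since $\tau$ is arbitrary, the expansion follows. Lemma 5 gives $\|h_t^2b+\delta_tv\|^2\asymp h_t^4+\delta_t^2$, and hence $\mathrm{BCR}(T)=\Theta(\Sigma_T)$. ∎

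### A.5 Proof of Proposition 3

The formula $\chi=\frac12\mathbb E[b(c_a^-)-b(c_a^+)]$, with $a\sim\Lambda$, makes sense for any distribution $p$ on $\mathcal C$ and any nonempty compact $S\subset\mathcal C$. It is continuous under weak convergence of $p$ and Hausdorff convergence of $S$. To see this, keep $g$ and $a$ fixed. Then $b$ and $G_a$ converge uniformly, and the extremizers converge because the limiting ones are almost surely unique. Dominated convergence applies.

It therefore suffices to find the sign in the two limiting cases. After a translation, $p$ is the point mass at $0$ in both. Then $e(c)=e^{-|c|^2/2}$, $\Delta e=(|c|^2-D_c)e$ and $\langle\Delta e,e\rangle=-D_c$. Hence
$$b(c)=\tfrac12|c|^2e^{-|c|^2/2}.$$

(i) Here $S=\{0\}$, so $b(c_a^+)=0$. With positive probability $c_a^-\ne0$, so $\chi>0$.

(ii) Here $S=\{0,c_\circ\}$. The quantity $\mathbb E\,b(c_a^+)=b(c_\circ)\,\mathbb P\big(G_a(c_\circ)>G_a(0)\big)$ is positive and does not depend on $R$.

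The process $g$ is stationary and ergodic, so it is almost surely unbounded below on $\mathbb R^{D_c}$. The same holds for $G_a$, which differs from $g$ by a bounded function. Its minimizer over $[-R,R]^{D_c}$ therefore leaves every compact set as $R\to\infty$, and $\mathbb E\,b(c_a^-)\to0$. Hence $\chi<0$ for all large $R$. ∎
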